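# Variational Stability under Unknown Independent Chains Forces Hierarchical or Zero-Sum Rewards in $n$-Player Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$-player stochastic games in which each player controls its own Markov chain and the players interact only through their rewards. Independent learners are known to converge to a Nash equilibrium of such a game if that equilibrium is variationally stable. Stability, however, depends on the transition kernels, which are unknown. We ask which rewards guarantee it regardless of the kernels, and we answer exactly whenever each player has one state that always pays more than another. Up to rescaling the rewards, a stable equilibrium exists for all kernels if and only if the players form a hierarchy of leaders followed by zero-sum polymatrix blocks. The strict form of stability used in the convergence theorems holds for almost all kernels if and only if there are no blocks. This is also exactly the class in which regret bounds control the true Nash gap. The obstruction is local, so it already applies to arbitrarily small confidence sets. Finally, stability for all kernels can be decided in polynomial time, although stability for one given kernel is coNP-hard to decide.

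## I. Introduction

Stochastic games with independent chains model agents with private dynamics and a shared environment, such as households with batteries that face a common price. Qin and Etesami [1] gave a decentralized learning algorithm for these games when the transition kernels are unknown. For arbitrary rewards, it drives an averaged Nikaido–Isoda gap to zero, which is a regret guarantee. If the game has a globally stable equilibrium in the space of occupancy measures [1, Assumption 4], its iterates converge to that equilibrium.

The second guarantee rests on a property of the occupancy polytopes, and hence of the very kernels that nobody knows. A designer who knows only the rewards must therefore ask: *which rewards make the game stable whatever the chains turn out to be?* Here are two families, with $z_i$ denoting the state-action pair of player $i$.

**I) Zero-Sum Networks:** Let $r_i=u_i(z_i)+\sum_{j\ne i}g_{ij}(z_i,z_j)$, where $g_{ij}(z_i,z_j)=-g_{ji}(z_j,z_i)$. This game is monotone, so its equilibria are stable for every kernel.

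**II) Cascades:** Let $r_1=u_1(z_1)$ and $r_i=u_i(z_i)+r_{i-1}f_i(z_i)$. Each player reacts only to how well its predecessor is doing. Such a game has interactions of every order and is generally neither monotone nor potential. Under the assumption of Section II, one rescaling of its rewards makes it stable for every kernel.

We show that these two mechanisms, with zero-sum networks placed below a hierarchy, account for all cases.

### A. Background and Related Work

Games with independent state processes were studied by Altman et al. [4]. Etesami [2] developed their occupancy-measure formulation for learning and gave sufficient conditions, such as social concavity, for reaching an equilibrium. Unknown kernels were treated in [1], and recently without synchronized episodes in [3]. The Nash convergence results of [1], [3] are asymptotic and assume the variational stability of [5]. We know of no earlier characterization of the rewards that ensure it.

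The closest results concern static problems. An operator is monotone if all its constant translates are quasimonotone [6], and solvability of the Minty inequality on all compact convex subsets characterizes proper quasimonotonicity [7]. Our first step borrows the tilting idea of [6]. Neither result applies here, because the rewards are fixed and only products of occupancy polytopes are available. Indeed, Example II shows that monotonicity is not forced.

Strictly competitive bimatrix games are zero-sum up to affine transformations [8], which is a rigidity result of a similar kind. No-regret play in zero-sum polymatrix games averages to a Nash equilibrium [9], and Corollary 1 extends this fact. For a fixed strategy space, harmonic games [10] have stable mixed equilibria without being zero-sum. Our leaders are "nonbossy" in the sense of Satterthwaite and Sonnenschein [11], who derived local serial dictatorship for strategy-proof mechanisms. Our acyclicity argument is in their spirit. Deciding the Minty condition is coNP-hard in general [12], and Theorem 4(a) records this hardness for the present model.

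### B. Contributions and Organization

- We prove a local rigidity theorem. If stability survives small errors in the kernel, then the players who randomize at a non-flat equilibrium play a hierarchically zero-sum game on their supports (Theorem 1).
- We characterize the rewards that are stable for all kernels (Theorem 2) and those that are strictly stable for almost all kernels (Theorem 3).
- In both classes, regret bounds become finite-time Nash guarantees, with constants that do not depend on the kernels. Both classes can be recognized in polynomial time (Theorem 4).

Sections II and III give the model and the structural definitions. Sections IV–VII contain the four theorems, and Section VIII concludes. Lemmas stated inside proofs are proved in Appendices A and B.

## II. Problem Formulation

Player $i\in[n]$ has finite state and action sets $S_i$ and $A_i$, each with at least two elements. Put $Z_i=S_i\times A_i$. The player has a reward $r_i:\prod_j Z_j\to[0,1]$ and a kernel $P_i(s'|s,a)$, viewed as a $Z_i\times S_i$ matrix. The chains evolve independently. Each player chooses a stationary policy that depends on its own state, and maximizes its long-run average reward.

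Fix exploration thresholds $\delta_i\ge0$, where $\delta_i=0$ gives the unconstrained game. We call $P=(P_1,\dots,P_n)$ *admissible* if every entry of $P_i$ exceeds $|A_i|\delta_i$. Admissible kernels satisfy the mixing and reachability assumptions of [1].

Let $E_i$ be the $Z_i\times S_i$ matrix with entries $E_i((s,a),s')=\mathbf 1\{s=s'\}$, and let $N_i=E_i-P_i$. A vector $\xi\in\mathbb R^{Z_i}$ is *balanced* if $\xi^\top N_i=0$. The shrunk occupancy polytope is
$$K_i(P_i)=\{x_i:\ x_i^\top N_i=0,\ \langle\mathbf 1,x_i\rangle=1,\ x_i\ge\delta_i\mathbf 1\},\qquad K(P)=\prod_iK_i(P_i).$$
As shown in [2], the payoff under occupancy measures $x$ is
$$V_i(x)=\sum_z r_i(z)\prod_jx_j(z_j)=\langle v_i(x),x_i\rangle,$$
where $v_i(x)$ depends only on $x_{-i}$. An *equilibrium at $P$* is a Nash equilibrium of this game on $K(P)$. The measures $x_i(s,a)P_i(s'|s,a)$ used in [1] describe the same game.

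**Definition 1.** Given weights $w_i>0$, let
$$\Psi_w(y,x)=\sum_iw_i\langle v_i(x),y_i-x_i\rangle .$$
A point $y\in K(P)$ is *stable* if $\Psi_w(y,x)\ge0$ for all $x\in K(P)$. It is *strictly stable* if the inequality is strict whenever $x\ne y$.

Assumption 4 of [1] asks for a strictly stable point with $w=\mathbf 1$. Weights only change the units of the rewards, and they will never depend on $P$.

We also use the Nash gap of a profile and the regret of a sequence $x^1,\dots,x^L\in K(P)$:
$$\mathrm{Gap}(x)=\sum_i\max_{\rho\in K_i}\langle v_i(x),\rho-x_i\rangle,\qquad R=\max_i\max_{\rho\in K_i}\frac1L\sum_{k=1}^L\langle v_i(x^k),\rho-x_i^k\rangle .$$

If the rewards depend only on actions and $\delta=0$, the kernels are irrelevant and every stable static game qualifies. A global characterization therefore needs the states to matter. We use the following assumption from Section V onward.

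**Assumption 1.** There is $\gamma>0$ such that each player has states $s_i^+,s_i^-$ with
$$r_i((s_i^+,a),z_{-i})\ge r_i((s_i^-,a'),z_{-i})+\gamma\qquad\forall a,a',z_{-i}.$$
Moreover, $\delta_i<\gamma/(4|S_i||A_i|)$.

For instance, $s_i^-$ may be an outage state. No condition is placed on the other states.

## III. Preliminaries and Hierarchically Zero-Sum Games

### A. Occupancy Polytopes

The *support* of $x_i\in K_i(P_i)$ is $\{z:x_i(z)>\delta_i\}$. A profile is *fully mixed* if each support is all of $Z_i$. A function is *multi-affine* if it is affine in each player's variable.

**Lemma 1.** *Let $P$ be admissible.*

*(a) Every support contains a pair from each state. The support of a vertex of $K_i(P_i)$ contains exactly one pair from each state, and at most one point of $K_i(P_i)$ has a given support of this form.*

*(b) The stable points form a compact convex set of equilibria. A strictly stable point is a profile of vertices.*

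*(c) If $P^k\to P$, $y^k\to y$, and $y^k$ is stable at $P^k$, then $y$ is stable at $P$.*

*(d) If a nonnegative multi-affine function on a product of convex sets vanishes at a relative interior point, it vanishes identically.*

*Proof.* (a) By balance, each state has mass greater than $|A_i|\delta_i$. The equality constraints have rank at most $|S_i|$, which bounds the support of a vertex. The difference of two points with the same such support is an invariant vector of a positive chain with coordinate sum zero, so it vanishes.

(b) The function $\Psi_w$ is affine in $y$. Taking $x=(x_i,y_{-i})$ shows that $y_i$ is a best response, and the unique one in the strict case.

(c) The uniform policy has an occupancy measure of full support, so such measures are dense in $K_i(P_i)$. The occupancy measure of a fixed policy is continuous in $P_i$. Hence every point of $K(P)$ is a limit of points of $K(P^k)$, and the inequalities pass to the limit.

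(d) Vary one player's variable at a time. ∎

### B. Influence Between Players

Consider a multi-affine game on a product of affine spaces $X_i$ with direction spaces $T_i$. For the original rewards, $X_i=\{x_i:\langle\mathbf 1,x_i\rangle=1\}$. Regard $v_i(x)$ as a linear functional on $T_i$, and call $x$ *regular* if all these functionals are nonzero. At a regular point, let
$$H_i(x)=\{\xi\in T_i:\langle v_i(x),\xi\rangle=0\}.$$
This is the hyperplane of moves to which player $i$ is indifferent.

For $i\ne j$, define a bilinear form on $T_i\times T_j$ by $M_{ij}(x)(\xi,\eta)=\partial_\xi\partial_\eta V_i(x)$. It depends on neither $x_i$ nor $x_j$.

**Definition 2.** Player $j$ *influences* $i$, written $j\to i$, if $M_{ij}(x)$ is nonzero on $H_i(x)\times T_j$ for some regular $x$. Player $j$ *disturbs* $i$ if $M_{ij}(x)$ is nonzero on $H_i(x)\times H_j(x)$ for some regular $x$.

The vectors $\langle v_i,\eta\rangle\eta'-\langle v_i,\eta'\rangle\eta$, with $\eta,\eta'\in T_i$, span $H_i$. Each relation is therefore the nonvanishing of a polynomial in $x$. If it holds somewhere, it holds at *generic* $x$, meaning outside the zero set of a nonzero polynomial.

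To interpret the definition, choose $e_i\in T_i$ such that $m_i(x)=\langle v_i(x),e_i\rangle>0$ on the region of interest. The *preference* of player $i$ is $p_i=v_i/m_i$. Since $\langle p_i,e_i\rangle=1$, for $\eta\in T_j$ we have
$$\partial_\eta p_i(x)=0\iff M_{ij}(x)(\xi,\eta)=0\ \ \forall\xi\in H_i(x).\tag{1}$$
Thus $j$ influences $i$ if it can change $i$'s preference. It disturbs $i$ if it can do so without changing its own payoff.

**Definition 3.** A game is *hierarchically zero-sum* with weights $w$ if its players can be divided into ordered *leaders* $1,\dots,\ell$ and *blocks* of at least two players, such that:

1. A leader is influenced only by earlier leaders and disturbs nobody.
2. A member of a block is influenced only by leaders and by members of that block.
3. Each block is connected under disturbance, and $w_iM_{ij}+w_jM_{ji}^\top\equiv0$ for all distinct $i,j$ in it.

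There may be no leaders. If there are no blocks, the game is a *hierarchy*.

For three members $i,j,k$ of a block, condition 3 makes the tensors $\partial_i\partial_j\partial_k(w_lV_l)$, $l\in\{i,j,k\}$, pairwise opposite, so they vanish. Hence, with the outsiders fixed, the map $x_B\mapsto(w_iv_i)_{i\in B}$ of a block $B$ is affine with skew-symmetric linear part. Each block is thus strategically a game of the form in Example I.

## IV. Rigidity under Small Errors in the Kernel

Let $x^0$ be an equilibrium at $P^0$, with supports $J_i$. Call it *non-flat* if each $v_i(x^0)$ is nonconstant on $J_i$. Under Assumption 1, every equilibrium is non-flat.

Player $i$ *randomizes* if $x_i^0$ is not a vertex of $K_i(P_i^0)$. The *support game* fixes the other players at $x^0$. Each randomizing player ranges over $X_i=x_i^0+T_i$, where $T_i$ consists of the vectors that sum to zero and vanish outside $J_i$.

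**Theorem 1.** *Fix weights $w$ and an admissible $P^0$. Suppose that a stable point exists for every kernel in a dense subset of a neighborhood of $P^0$. Then every non-flat equilibrium $x^0$ at $P^0$ is stable, and its support game is hierarchically zero-sum with weights $w$.*

*Proof.* Rescale the rewards so that $w=\mathbf 1$, and write $\Psi=\Psi_w$. By Lemma 1(c), stable points exist throughout an open neighborhood of $P^0$. Linear programming duality gives
$$v_i(x^0)=g_i\mathbf 1+N_i^0h_i-\lambda_i,\qquad\lambda_i\ge0,\quad\lambda_i=0\text{ on }J_i.\tag{2}$$
Since $x^0$ is non-flat, $h_i$ is nonconstant. This allows a change of kernel to imitate a change of rewards.

**Lemma 2.** *Let $P_i^0$ be admissible, let $h\in\mathbb R^{S_i}$ be nonconstant, and let $a_1^0,\dots,a_k^0$ be linearly independent balanced vectors. Suppose that $(a_1,\dots,a_k,u)$ is close to $(a_1^0,\dots,a_k^0,N_i^0h)$ and that $\langle a_l,u\rangle=0$ for all $l$. Then some admissible $P_i$ balances every $a_l$ and satisfies $N_ih=u$. It can be chosen to tend to $P_i^0$ as the data converge.*

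*Step 1: $x^0$ is stable.* Take any $b=(b_i)$ with $\langle b_i,x_i^0\rangle=0$. Apply Lemma 2 with $a_1=x_i^0$ and $u=N_i^0h_i-\varepsilon b_i$ to obtain kernels $P^\varepsilon$. Then $x^0\in K(P^\varepsilon)$, and $u$ is orthogonal to $K_i(P_i^\varepsilon)$. By (2),
$$\langle v_i(x^0),\rho-x_i^0\rangle\le\varepsilon\langle b_i,\rho-x_i^0\rangle\qquad\forall\rho\in K_i(P_i^\varepsilon).$$
A stable point $y^\varepsilon$ at $P^\varepsilon$ therefore satisfies
$$0\le\Psi(y^\varepsilon,x^0)\le\varepsilon\langle b,y^\varepsilon-x^0\rangle.$$
Letting $\varepsilon\downarrow0$ along a subsequence gives a stable point $y$ at $P^0$ with $\langle b,y-x^0\rangle\ge0$.

Adding constants to the $b_i$ does not change this inner product, so such a $y$ exists for every $b$. Thus no hyperplane strictly separates $x^0$ from the compact convex set of stable points, and $x^0$ is stable.

*Step 2: an identity for the rewards.* Each randomizing player has a nonzero balanced vector $\xi_i^0\in T_i$. For the other players, keep $x_i=x_i^0$ and $\xi_i=\xi_i^0=0$.

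**Lemma 3.** *Let $x^0$ be any non-flat equilibrium at an admissible $P^0$, with $\xi^0$ as above. If $x\in X$ is close to $x^0$ and each $\xi_i\in H_i(x)$ is close to $\xi_i^0$, there is an admissible $P$ close to $P^0$ at which $x$ is an equilibrium and every $\xi_i$ is balanced. The kernel $P_i$ depends only on $(x,\xi_i)$.*

For such $(x,\xi)$, Step 1 applies at $(x,P)$. The multi-affine function $t\mapsto\Psi(x,(x_i+t_i\xi_i)_i)$ is then nonnegative near $0$ and vanishes at $0$. By Lemma 1(d), it is identically zero.

For fixed $x$, the polynomial $\xi\mapsto\Psi(x,x+\xi)$ thus vanishes on a nonempty open subset of $\prod_iH_i(x)$. Consequently, on a neighborhood $O$ of $x^0$ in $X$,
$$\Psi(x,x+\xi)=0\qquad\forall x\in O,\ \ \xi\in\textstyle\prod_iH_i(x).\tag{3}$$
This identity no longer involves the kernels, and the next lemma finishes the proof.

**Lemma 4.** *A multi-affine game that satisfies (3) on a nonempty open set of regular points is hierarchically zero-sum with unit weights.* ∎

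## V. Rewards That Are Stable for All Kernels

From now on, Assumption 1 holds, $T_i$ consists of all vectors that sum to zero, and $\Delta$ is the product of the probability simplices on the sets $Z_i$. Let $e_i$ move unit mass from a pair at $s_i^-$ to a pair at $s_i^+$. Then $m_i\ge\gamma$ on $\Delta$.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(a) For some weights, a stable point exists for a dense set of admissible kernels.*

*(b) For some weights, every equilibrium at every admissible kernel is stable.*

*(c) The rewards are hierarchically zero-sum for some weights.*

*Proof.* Equilibria exist by Kakutani's theorem, so (b) implies (a). That (a) implies (c) follows from Theorem 1 and the next lemma, because the support game of a fully mixed equilibrium is the whole game.

**Lemma 5.** *Under Assumption 1, some admissible kernel has a fully mixed equilibrium.*

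Now assume (c). Call each leader and each block a *unit*. Write $j\prec U$ if $j$ is a leader preceding the unit $U$, with all leaders preceding all blocks.

**Lemma 6.** *There are continuous functions $\mu_U>0$ on $\Delta$ and a constant $C$, depending only on the rewards, such that for all $x,y\in\Delta$ and $i\in U$,*
$$\Big\|\frac{v_i(x)}{\mu_U(x)}-\frac{v_i(x_U,y_{-U})}{\mu_U(y)}\Big\|\le C\sum_{j\prec U}|\langle p_j(y),y_j-x_j\rangle|.$$
*Here the norm is that of functionals on $T_i$.*

Let $y$ be an equilibrium at $P$. For a leader $j$ and $x\in K(P)$, put
$$d_j(x)=\langle p_j(y),y_j-x_j\rangle\ge0,\qquad d=\sum_{j=1}^\ell d_j.$$
Definition 3 does not constrain the leaders' weights, so set them to $1$ for now. Define
$$G_U(\rho,x_U)=\sum_{i\in U}w_i\langle v_i(x_U,y_{-U}),\rho_i-x_i\rangle.$$
Lemma 6 gives, for all $\rho,x\in K(P)$,
$$\sum_{i\in U}w_i\langle v_i(x),\rho_i-x_i\rangle=\frac{\mu_U(x)}{\mu_U(y)}\,G_U(\rho,x_U)+O\Big(\sum_{j\prec U}d_j(x)\Big).\tag{4}$$
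All implied constants depend only on the rewards.

For a leader $j$, we have $G_j(\rho,x_j)\le G_j(y,x_j)=m_j(y)d_j(x)$. For a block $B$, skew-symmetry shows that $G_B$ is affine in $x_B$ and that
$$G_B(y,x_B)=\sum_{i\in B}w_i\langle v_i(y),y_i-x_i\rangle\ge0.$$
Take $\rho=y$ in (4). Leader $j$ contributes at least $c\,d_j-O(\sum_{k<j}d_k)$ for a constant $c>0$, and each block contributes at least $-O(d)$. Now give leader $j$ the weight $W^{\ell+1-j}$, where $W$ is a sufficiently large constant. Then
$$\Psi_w(y,x)\ge d(x)\ge0\qquad\forall x\in K(P),\tag{5}$$
which proves (b). ∎

Equation (4) also shows that every leader $j$ satisfies
$$\max_{\rho_j\in K_j}\langle v_j(x),\rho_j-x_j\rangle=O(d(x)).\tag{6}$$

**Corollary 1.** *Let the rewards satisfy the conditions of Theorem 2, and let $x^1,\dots,x^L$ have regret $R$. For each unit $U$, let $\bar x_U$ be the average of the $x_U^k$ with weights proportional to $\mu_U(x^k)$. Then $\mathrm{Gap}(\bar x)\le CR$, where $C$ depends only on the rewards.*

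*Proof.* Averaging (5) gives $0\le\frac1L\sum_kd(x^k)\le(\sum_iw_i)R$. Each $d_j$ is affine and nonnegative, and each $\mu_U$ is bounded above and away from zero. Hence $d(\bar x)=O(R)$, and (6) handles the leaders.

For a block, averaging (4) and using that $G_B$ is affine gives $G_B(\rho,\bar x_B)\le O(R)$ for every $\rho$. Applying (4) at $\bar x$ then bounds the gaps of its members. ∎

## VI. Strict Stability and the Averaged Nikaido–Isoda Gap

The next theorem determines when the rewards guarantee the hypothesis of [1, Theorem 2] for almost all kernels. The same condition determines when regret measures the Nash gap of the iterates themselves.

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

*(a) For some weights, a strictly stable point exists for a dense set of admissible kernels.*

*(b) For some weights, a strictly stable point exists for Lebesgue-almost every admissible kernel.*

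*(c) The rewards form a hierarchy.*

*(d) At every admissible kernel, every finite sequence with $R\le0$ consists of equilibria.*

*(e) There is a constant $C>0$ such that, at every admissible kernel, every finite sequence satisfies $\frac1L\sum_k\mathrm{Gap}(x^k)\le CR$.*

*Proof.* Clearly (b) implies (a), and (e) implies (d).

*(c) implies (e) and (b).* All players are leaders, so (5) and (6) give $\mathrm{Gap}(x)=O(\Psi_w(y,x))$ for any equilibrium $y$. Averaging proves (e). By (5), $y$ is strictly stable as soon as every $y_i$ is the unique best response to $y_{-i}$.

**Lemma 7.** *If $\min_av(s_i^+,a)>\max_av(s_i^-,a)$, then $\langle v,\cdot\rangle$ has a unique maximizer on $K_i(P_i)$ for almost every admissible $P_i$.*

The preference of leader $i$ depends only on $y_1,\dots,y_{i-1}$. Applying Lemma 7 to the leaders in order, together with Fubini's theorem, proves (b).

*(d) implies (c).* Start from the equilibrium of Lemma 5, and take $(x,\xi,P)$ from Lemma 3. For small $\varepsilon$, the $2^n$ profiles $(x_i+t_i\xi_i)_i$ with $t\in\{\pm\varepsilon\}^n$ form a sequence with $R=0$, by multi-affinity. By (d), each of them is a fully mixed equilibrium. Hence
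$$\langle v_i((x_j+t_j\xi_j)_j),\xi_i\rangle=0$$
at these $t$, and therefore at all $t$.

As in Step 2 of Theorem 1, this extends to all $\xi\in\prod_iH_i(x)$. So (3) holds and nobody disturbs anybody. Lemma 4 gives (c).

*(a) implies (c).* By Theorem 2, it suffices to show that nobody disturbs anybody. Let $\mathcal Z$ be the set of pairs $(x,P)$ such that $x$ is a fully mixed equilibrium at the admissible kernel $P$. It is nonempty by Lemma 5.

For a profile $\sigma$ of deterministic policies, let $\mathcal Z_\sigma\subseteq\mathcal Z$ consist of the pairs for which $P$ has a stable point supported on the graphs of $\sigma$. By (a) and Lemma 1, these finitely many sets are closed in $\mathcal Z$ and cover it. One of them therefore has an interior point $(x^0,P^0)$ relative to $\mathcal Z$. Fix this $\sigma$, and let $y^0$ be the corresponding stable point at $P^0$. Choose each $e_j$ with both of its pairs on the graph of $\sigma_j$.

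If $(x,P)\in\mathcal Z$ and $y$ is stable at $P$, then $\Psi_w(y,x)=0$. Lemma 1(d) gives $\Psi_w(y,\cdot)\equiv0$ on $K(P)$. In particular,
$$\langle v_i(y),\cdot\rangle\ \text{is constant on }K_i(P_i).\tag{7}$$

For $x$ near $x^0$, define
$$t_j(x)=\langle p_j(x),x_j-y_j^0\rangle,\qquad y_j(x)=y_j^0+t_j(x)e_j.$$
Then $t(x^0)=0$ and $y_j(x)-x_j\in H_j(x)$.

Fix $i$ and apply Lemma 3 with $\xi^0=y^0-x^0$. For $j\ne i$ take $\xi_j=y_j(x)-x_j$, and let $\xi_i\in H_i(x)$ be arbitrary near $\xi_i^0$. The resulting pair $(x,P)$ lies in $\mathcal Z_\sigma$. By Lemma 1(a), its stable point has coordinates $y_j(x)$ for $j\ne i$. Thus (7) gives $\langle v_i(y(x)),\xi_i\rangle=0$ on a nonempty open subset of $H_i(x)$, and so $p_i(x)=p_i(y(x))$.

It follows that $p(x)$ is a smooth function of $t(x)\in\mathbb R^n$. If $\eta\in\ker Dt(x)$, then $Dp(x)\eta=0$, and hence
$$0=Dt_j(x)\eta=\langle p_j(x),\eta_j\rangle\qquad\forall j.$$
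So $\ker Dt(x)\subseteq\prod_jH_j(x)$. The first space has codimension at most $n$ and the second has codimension exactly $n$, so they are equal. Thus $Dp(x)$ vanishes on $\prod_jH_j(x)$ for an open set of $x$. By (1), nobody disturbs anybody. ∎

The proof of (e) uses only that the $K_i$ are compact convex subsets of simplices. It therefore applies to every kernel allowed in [1]. The per-player regret bound $\epsilon+\tilde O(L^{-1/2})$ stated there, where $\epsilon$ is the loss from shrinking, becomes a bound of the same order on the average Nash gap. The learners need not know the hierarchy or the weights.

In the other direction, suppose that the rewards are symmetric among the players. Then either nobody influences anybody or everybody influences everybody. In the second case, under Assumption 1, the hypothesis of [1, Theorem 2] fails on a nonempty open set of kernels, for every choice of weights.

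## VII. Deciding Stability

**Theorem 4.** *Let the rewards be given as rational tables satisfying Assumption 1.*

*(a) Deciding whether a given kernel has a stable, or a strictly stable, point with unit weights is coNP-hard. This holds with two players, two actions, and $\delta=0$.*

*(b) The conditions of Theorems 2 and 3 can be decided in time polynomial in the size of the tables.*

*Proof.* (a) It is NP-complete to decide whether a bipartite graph with $m$ vertices on each side has a biclique with at least $k$ edges [13]. Let $F$ be the $m\times m$ matrix with entry $1$ on edges and $-m^2$ elsewhere. Put $c=1+\sum|F_{ss'}|$ and $\theta=k-\frac12$.

Both players have states $0,\dots,m$, actions $0,1$, and uniform transitions. Let $\alpha_s,\beta_s$ be their probabilities of action $1$ in state $s$. A prime denotes omission of state $0$, and $|\cdot|$ denotes the coordinate sum. Give both players the payoff $Q-c|\alpha|-c|\beta|$, where
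$$2Q=\alpha'^\top F\beta'+c\alpha_0|\beta'|+c\beta_0|\alpha'|+(2c-\theta)\alpha_0\beta_0 .$$
This payoff is affine in each occupancy measure, so it comes from a reward table. A large bonus for a player's own state $0$, followed by a common affine normalization, ensures Assumption 1 without changing incentives.

The origin is a strict equilibrium, so it is the only possible stable point. Up to a positive factor, $\Psi(0,(\alpha,\beta))=c|\alpha|+c|\beta|-2Q$. At a nonzero vertex with $\alpha_0\beta_0=0$, this is positive. When $\alpha_0=\beta_0=1$, it equals $\theta-\alpha'^\top F\beta'$. Hence the origin is stable, and then strictly stable, exactly when the biclique does not exist.

(b) The polynomials described after Definition 2 are sums of products of at most three multi-affine functions. They can therefore be expanded in polynomial time, which determines both relations. The blocks must be the nontrivial components of the disturbance graph. Conditions 1 and 2 of Definition 3 are graph properties, and condition 3 is a linear feasibility problem in $w$. ∎

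## VIII. Conclusion

When the kernels are unknown and each player has a good and a bad state, the rewards guarantee variational stability only through a hierarchy of leaders and zero-sum blocks. They guarantee its strict form, for almost all kernels, only through a hierarchy. In these classes, regret bounds give finite-time Nash guarantees.

Several cases are not covered. We let the kernels vary in an open set, as the confidence sets of [1] do, and structured families such as storage dynamics may admit more rewards. We also do not treat weights that depend on the kernel. Finally, our constants can grow exponentially with the number of leaders, and we have not determined their optimal size.

## Appendix A: Proof of Lemmas for Theorem 1

**Proof of Lemma 2.** Choose $c\in\mathbb R^{S_i}$ with $\langle c,\mathbf 1\rangle=0$ and $\langle c,h\rangle=1$. Let $\Pi$ be the orthogonal projection onto $\{a_1,\dots,a_k\}^\perp$, and put
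$$N_i=\Pi\big(N_i^0+(u-N_i^0h)c^\top\big).$$
Then $N_i\mathbf 1=0$, $a_l^\top N_i=0$, and $N_ih=\Pi u=u$. By linear independence, $\Pi$ is continuous in the data, so $N_i\to N_i^0$. Thus $P_i=E_i-N_i$ has unit row sums and is admissible when the data are close enough. ∎

**Proof of Lemma 3.** With $h_i$ and $\lambda_i$ from (2), let
$$u_i=v_i(x)+\lambda_i-\langle v_i(x)+\lambda_i,x_i\rangle\mathbf 1.$$
This vector is orthogonal to $x_i$ and $\xi_i$, and it is close to $N_i^0h_i$. If $\xi_i^0\neq0$, then $x_i^0$ and $\xi_i^0$ are independent, because their coordinate sums are $1$ and $0$. Apply Lemma 2 to $x_i,\xi_i,u_i$, omitting $\xi_i$ if it is zero.

We obtain $x_i\in K_i(P_i)$ and $v_i(x)=g_i'\mathbf 1+N_ih_i-\lambda_i$ for a scalar $g_i'$. Since $x_i$ has support $J_i$, this certifies that $x_i$ is a best response. ∎

**Proof of Lemma 4.** Work on a product of convex open sets on which (3) holds and all $m_i$ are positive. Identities proved at generic points extend by continuity. We use two observations.

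**(S)** If $j\to i$, then for generic $x$ the hyperplanes $H_i$ obtained by varying $x_j$ alone are not all equal. They therefore span $T_i$.

**(P)** Let $f,g$ be affine maps on a convex set, with $g=\omega f$ for a scalar function $\omega$. If $f$ never vanishes and takes two independent values, then $\omega$ is constant. Indeed, when $f(x)$ and $f(x')$ are independent, evaluation at the midpoint gives $\omega(x)=\omega(x')$. Two points with parallel values can both be compared with a third.

Suppose that $i$ does not influence $j$ and that $k\to j$. For $\eta\in T_i$, put $\omega(\eta)=\partial_\eta m_j/m_j$. Then $\partial_\eta v_j=\omega(\eta)v_j$, and (P) shows that $\omega$ does not depend on $x_k$. Differentiating in $x_k$ gives the second of the identities
$$\partial_\eta v_j=\omega(\eta)v_j,\qquad\partial_\eta M_{jk}=\omega(\eta)M_{jk}.\tag{8}$$

Next, replace $\xi_i$ by $t_i\xi_i$ in (3). For distinct $i,j,k$, write $\tau_l=\partial_i\partial_j\partial_kV_l$. The coefficients of $t_it_j$ and $t_it_jt_k$ give
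$$M_{ij}+M_{ji}^\top=0\ \text{ on }H_i\times H_j,\qquad\tau_i+\tau_j+\tau_k=0\ \text{ on }H_i\times H_j\times H_k.\tag{9}$$
Disturbance is therefore symmetric. Call two players *rivals* if they disturb each other.

*Step 1: two players are rivals exactly when they influence each other, and then $M_{ij}+M_{ji}^\top\equiv0$.*

Let $M(x)$ be a bilinear form that is continuous in $x$, does not depend on $x_i$ or $x_j$, and vanishes on $H_i\times H_j$. If $j\to i$, vary $x_j$, which leaves $H_j$ unchanged. By (S), $M$ vanishes on $T_i\times H_j$. If also $i\to j$, varying $x_i$ gives $M\equiv0$.

Rivals influence each other, so this applies to $M_{ij}+M_{ji}^\top$. If two non-rivals influenced each other, it would give $M_{ij}\equiv0$, a contradiction.

*Step 2: if $i,j$ are not rivals but have a common rival $k$, then $M_{ij}\equiv0$ and $M_{ji}\equiv0$.*

By Step 1, we may assume that $i$ does not influence $j$. Step 1 also gives $\tau_i=\tau_j=-\tau_k$. By (8) and (9),
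$$\omega(\xi_i)M_{jk}(\xi_j,\xi_k)=0\quad\text{on }H_i\times H_j\times H_k.$$
Since $j,k$ are rivals, $\omega$ vanishes on $H_i$. It does not depend on $x_k$, and $k\to i$, so (S) gives $\omega=0$. Hence $M_{ji}\equiv0$ and $\tau_i=\tau_j=0$. In particular, $M_{ij}$ does not depend on $x_k$.

If $j\to i$, the argument of Step 1 shows that $M_{ij}$ vanishes on $T_i\times H_j$. Varying $x_k$ and using $k\to j$ then gives $M_{ij}\equiv0$, a contradiction. So $j$ does not influence $i$ either, and exchanging the roles of $i$ and $j$ gives $M_{ij}\equiv0$.

*Step 3: a player that has a rival influences only its rivals.*

Let $j,k$ be rivals, and suppose that $i$ is not a rival of $j$. If $i$ is a rival of $k$, Step 2 applies. Otherwise, $M_{ij}$ and $M_{ik}$ vanish on the indifference hyperplanes. So does $\tau_i$, by (9) and $\tau_j+\tau_k=0$. Expanding $v_i$ gives
$$p_i(x+\xi_j+\xi_k)=p_i(x)\qquad\text{for small }\xi_j\in H_j(x),\ \xi_k\in H_k(x).\tag{10}$$

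For generic $x$, choose a small $\xi_k\in H_k(x)$ such that $x'=x+\xi_k$ has $H_j(x')\ne H_j(x)$. Since $H_k(x')=H_k(x)$, we may apply (10) at $x'$ with $-\xi_k$. This gives
$$p_i(x+\xi_j')=p_i(x')=p_i(x)\qquad\text{for small }\xi_j'\in H_j(x').$$
The derivative of $p_i$ at $x$ thus vanishes on $H_j(x)+H_j(x')=T_j$. Hence $j$ does not influence $i$.

*Step 4: the blocks.*

Let the blocks be the nontrivial components of the rivalry graph. We show that $M_{ji}\equiv0$ whenever $i,j$ are at finite distance at least $2$, by induction on the distance. Step 2 is the base case.

At a larger distance, let $k$ be the neighbor of $j$ on a shortest path to $i$. By induction, $v_k$ does not depend on $x_i$, so neither does $M_{jk}=-M_{kj}^\top$. By Step 3, $i$ does not influence $j$, so (8) applies and forces $\omega=0$. Thus $M_{ji}\equiv0$. Together with Steps 1 and 3, this proves conditions 2 and 3 of Definition 3.

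*Step 5: the leaders.*

The remaining players disturb nobody, and by Step 3 they are influenced only by one another. By Step 1, no two of them influence each other.

Suppose that $k\to j\to i$ among them, but $k$ does not influence $i$. Then $p_i$ does not depend on $x_k$, and its derivative in $x_j$ vanishes on $H_j$ for every $x_k$. By (S), that derivative vanishes on $T_j$, contradicting $j\to i$. Influence is therefore a strict partial order on these players. Any linear extension of it satisfies condition 1. ∎

## Appendix B: Proof of Lemmas for Theorems 2 and 3

**Proof of Lemma 5.** Given $x\in\Delta$, let $\theta_i$ be the midpoint of $\min_av_i(x)(s_i^+,a)$ and $\max_av_i(x)(s_i^-,a)$. Put $u_i=v_i(x)-\theta_i\mathbf 1$. Then $|u_i|\le1$, with $u_i\ge\gamma/2$ at $s_i^+$ and $u_i\le-\gamma/2$ at $s_i^-$.

Let $h_i$ equal $\pm2$ at $s_i^\pm$ and $0$ elsewhere, and put $\beta=\gamma/4$. Then
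$$|h_i(s)-u_i(s,a)|\le2(1-\beta).$$
Define $P_i^x(\cdot|s,a)$ as follows. With probability $\beta$, the next state is uniform. Otherwise, it is drawn from the distribution on $\{s_i^+,s_i^-\}$ under which $h_i$ has mean $(h_i(s)-u_i(s,a))/(1-\beta)$.

This kernel is continuous in $x$, has entries at least $\gamma/(4|S_i|)$, and satisfies $N_ih_i=u_i$. Hence it is admissible, and $\langle v_i(x),\cdot\rangle$ is constant on $K_i(P_i^x)$.

Map $x$ to the occupancy measures of the uniform policies under $P^x$. Brouwer's theorem gives a fixed point. Its coordinates are at least $\gamma/(4|S_i||A_i|)>\delta_i$, so it is a fully mixed equilibrium at $P^x$. ∎

**Proof of Lemma 6.** Fix a member $i_0$ of $U$ and a reference profile $\hat x_U$. Put $\mu_U(x)=m_{i_0}(\hat x_U,x_{-U})$ and $f_i=v_i/\mu_U$ for $i\in U$. For $j\notin U$ and $\eta\in T_j$, we claim that
$$\partial_\eta f_i(x)=0\quad\text{if } j\not\prec U,\ \text{ or if } j\prec U\text{ and }\eta\in H_j(x).\tag{11}$$
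In the second case, $H_j(x)$ does not depend on $x_U$. In both cases, therefore, Definition 3 gives $\partial_\eta p_i=0$ for every $x_U$. If $U$ is a leader, then $f_i=p_i$ and (11) follows.

If $U$ is a block, we have $\partial_\eta v_i=\omega_iv_i$ with $\omega_i=\partial_\eta m_i/m_i$. Both $v_i$ and $\partial_\eta v_i$ are affine in $x_U$. For generic $x_{-U}$, the direction of $v_i$ varies with $x_U$, so (P) shows that $\omega_i$ does not depend on $x_U$. Hence $\partial_\eta M_{ik}=\omega_iM_{ik}$ for $k\in U\setminus\{i\}$.

If $i$ and $k$ disturb each other, then $w_iM_{ik}=-w_kM_{ki}^\top\ne0$ at generic points, so $\omega_i=\omega_k$. By connectivity, every $\omega_i$ equals $\partial_\eta\mu_U/\mu_U$. This proves (11) at generic points, and continuity gives it on $\Delta$.

Keep $x_U$ fixed and change the other coordinates from $y$ to $x$. Move the leaders preceding $U$ first, from the last to the first. While leader $j$ moves, all earlier leaders are still at $y$, so its preference is $p_j(y)$. Its displacement is a vector of $H_j$ plus $\langle p_j(y),x_j-y_j\rangle e_j$.

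By (11), only the multiple of $e_j$ changes $f_i$, and the derivatives of $f_i$ are bounded on $\Delta$. The remaining players do not affect $f_i$. Summing over the leaders gives the bound. ∎

**Proof of Lemma 7.** If the maximizer is not unique, some edge of $K_i(P_i)$ is optimal. A relative interior point of that edge has a support of size at most $|S_i|+1$ that meets every state. Enlarge it, if necessary, to a set $J$ of exactly that size.

The direction of the edge is a nonzero vector on $J$ that is orthogonal to $\mathbf 1$, to $v$, and to the columns of $N_i$. So the square matrix formed on $J$ by $\mathbf 1$, $v$, and $|S_i|-1$ columns of $N_i$ is singular.

The first two columns are independent, because $J$ meets both $s_i^+$ and $s_i^-$. The remaining entries range over an open set as $P_i$ varies. The determinant is thus a nonzero polynomial in $P_i$. There are finitely many sets $J$, so the exceptional kernels have measure zero. ∎
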